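# The exact sample size for the oracle property of adaptive bridge estimation when p ≫ n

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the oracle property of the adaptive bridge estimator to models with far more covariates than observations, and we determine the required sample size, including its constant. For correlated Gaussian designs, a transition from failure to success occurs at an explicit sample size $n_*$. For independent covariates and $q$ nonzero coefficients of equal size, $n_*=2\kappa_\zeta\, q\log(p/n)$, where $\kappa_\zeta<1$ is an elementary function of the bridge exponent $\zeta\in(0,1)$. The same formula gives the phase transition of noiseless $l_\zeta$ minimization.

**MSC:** 62F12; 62J05; 62J07

**Keywords:** adaptive bridge; oracle property; sharp threshold; global minimizer; high-dimensionality

## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X$ is an $n\times p$ matrix and $\beta_0$ has $q$ nonzero entries. For $0<\zeta<1$ and weights $\omega_j>0$, a weighted bridge estimator is a global minimizer of

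$$Q(\beta)=\|Y-X\beta\|^2+\lambda W(\beta),\qquad W(\beta)=\sum_{j=1}^p\omega_j|\beta_j|^\zeta. \tag{1.1}$$

Equal weights give the bridge estimator of Frank and Friedman [1]. Knight and Fu [2] derived its limit laws for fixed $p$. Huang, Horowitz and Ma [3] established the oracle property of Fan and Li [4] for diverging $p<n$. They treated $p>n$ by marginal screening under partial orthogonality. Following the adaptive lasso of Zou [5], Chen, Zhu and Zhu [6] took $\omega_j=|\tilde\beta_j|^{-1}$ for an initial estimator $\tilde\beta$. Their main theorem asserts sign consistency and asymptotic normality of this adaptive bridge when $p=O(n^{c_2})$ with $c_2<1$.

For $p\gg n$, the existing theory gives only the order of the required sample size. Zhang and Zhang [7] and Li *et al.* [8] analyze global minimizers under restricted eigenvalue type conditions. For Gaussian designs without noise, Chartrand and Staneva [9] show that $C_1(\zeta)q+\zeta C_2(\zeta)q\log(p/q)$ observations suffice. Foucart *et al.* [10] give a lower bound of order $\zeta q\log(p/q)$ for uniform recovery. When $n$, $p$ and $q$ are proportional, there are bounds [11] and predictions from message passing and the replica method [12, 13]. For $\zeta=1$ the exact thresholds are known: $2q\log(p/n)$ for basis pursuit [14] and $2q\log(p-q)$ for sign recovery by the lasso [15]. To our knowledge, the corresponding constant has not been found for any $\zeta\in(0,1)$, even with independent covariates and no noise.

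We prove that the threshold of [14] is multiplied by

$$\kappa_\zeta=\left[\frac{\zeta}{2-\zeta}\left(\frac{2-2\zeta}{2-\zeta}\right)^{1-\zeta}\right]^{2/(2-\zeta)}, \tag{1.2}$$

and that $q$ is replaced by an effective sparsity, which accounts for correlations and unequal coefficients. Above this threshold the adaptive bridge, started from a bridge estimator, has the oracle property. Below it the same procedure loses true variables. For instance, $\kappa_{1/2}=2^{2/3}/9\approx0.176$. No irrepresentable condition is needed, and a finite error variance is enough.

The proof computes the least penalty at which irrelevant covariates can reproduce a given vector. The order of this cost is given by the quotient property of Saab and Yılmaz [16]. We attain the exact cost by a greedy construction, similar to the encoder of Venkataramanan *et al.* [17]. The matching lower bound combines an exponential inequality for $\|\cdot\|^\zeta$, a level-by-level union bound as in Derrida's generalized random energy model [18], and Maurey's sampling argument [19].

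Section 2 states the results and Section 3 evaluates them in examples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

Let $J_1=\{j:\beta_{0j}\ne0\}$, let $J_2$ be its complement, and put $h_1=\min_{j\in J_1}|\beta_{0j}|$. The subscript $(1)$ denotes the block indexed by $J_1$, and $D_{11}=X_{(1)}^TX_{(1)}/n$. The oracle estimator $\hat\beta^o$ is least squares on $J_1$, extended by zeros. The exponent $\zeta\in(0,1)$ is fixed, and the model may depend on $n$. We write w.h.p. for "with probability tending to one". We use the following assumptions.

(A₁) The error $\varepsilon$ is independent of $X$, and $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability, where $\sigma>0$.

(A₂) The rows of $X$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. The weights $\omega_j$ of the initial estimator are nonrandom and lie in a fixed compact subset of $(0,\infty)$.

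(A₃) $1\le q=o(n)$, $p/n\to\infty$ and $\log p=o(n)$.

(A₄) $\psi:=h_1/t_0\to\infty$, where $t_0=\sigma\sqrt{(\log p)/n}$.

Condition (A₁) holds for i.i.d. centered errors from a fixed law with variance $\sigma^2$. In (A₂) one may take $\omega_j=1$, while other choices express prior information. Condition (A₄) allows the coefficients to approach the usual detection scale.

Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$ and $\chi=1-\zeta/2$, and let $\omega_{(1)}\le\dots\le\omega_{(p)}$ be the ordered weights. Define

$$q_*=\left[\sup_{\Delta\ne0}\frac{W(\beta_0)-W(\beta_0+\Delta)}{\|\Delta\|_\Sigma^\zeta}\right]^{1/\chi},\qquad 
\ell_*=\max_{k\le p}\frac{\log(k/n)}{\omega_{(k)}^{1/\chi}},\qquad n_*=2\kappa_\zeta\,q_*\ell_*. \tag{2.1}$$

For unit weights, $\ell_*=\log(p/n)$, and subadditivity and Hölder's inequality give

$$q_*\le\tau_1^{-\zeta/(2-\zeta)}q. \tag{2.2}$$

### 2.1 Consistency of the estimation

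**Theorem 2.1** (Threshold for estimation) *Assume (A₁)–(A₄) and fix $\epsilon\in(0,1)$. Let $\tilde\beta$ denote any global minimizer of (1.1) with $\lambda=nt^{2-\zeta}$. There are constants $c,C>0$ with the following properties.*

(1) *If $n\ge(1+\epsilon)n_*$, then w.h.p., for all $t\ge Ct_0$,*
$$\|\tilde\beta-\hat\beta^o\|\le C\sqrt{q_*}\,h_1\,(t/h_1)^{2-\zeta}.$$

(2) *If $n\le(1-\epsilon)n_*$, then w.h.p., for all $t>0$,*
$$\|\tilde\beta-\hat\beta^o\|\ge c\sqrt{q_*}\,h_1 .$$
*Moreover, w.h.p., for all $t\in[t_0,ch_1]$ there is $j\in J_1$ with $\tilde\beta_j=0$.*

**Corollary 2.1** (Noiseless recovery) *Assume (A₂) and (A₃), and minimize $W(\beta)$ subject to $X\beta=X\beta_0$. If $n\ge(1+\epsilon)n_*$, then w.h.p. $\beta_0$ is the unique solution. If $n\le(1-\epsilon)n_*$, then w.h.p. it is not a solution.*

**Remark 2.1** The statements of Theorem 2.1 are simultaneous in $t$. They therefore apply to data-dependent tuning as well.

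### 2.2 Oracle property of the estimation

Least squares is not unique when $p>n$, so we use $\hat\beta^{[0]}=\tilde\beta$ as the initial estimator, with tuning parameter $\lambda_0$. For $k\ge1$, let $\hat\beta^{[k]}$ be any global minimizer of (1.1) with weights $|\hat\beta_j^{[k-1]}|^{-1}$. An infinite weight forces the coefficient to be zero. Thus $\hat\beta^{[1]}$ is the adaptive bridge, and larger $k$ repeat the reweighting as in [20].

**Theorem 2.2** (Oracle property) *Assume (A₁)–(A₄) and fix $\epsilon\in(0,1)$. Let $\lambda_0=a_nnt_0^{2-\zeta}$ and $\lambda=b_nnt_0^{3-\zeta}$, where*

$$a_n\to\infty,\qquad a_n\le b_n,\qquad b_n\sqrt{q_*\log p}\;\psi^{\zeta-2}\to0. \tag{2.3}$$

*Let $\hat\beta=\hat\beta^{[k]}$, where either $k\ge1$ and $a_n\sqrt{q_*}\,\psi^{\zeta-1}=o(b_n)$, or $k\ge\log n$. If $n\ge(1+\epsilon)n_*$, then $\sqrt n\,\|\hat\beta-\hat\beta^o\|/\sigma\to0$ in probability, and the following hold.*

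(1) (*Selection consistency*) $P\{\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0\}\to1$.

(2) (*Asymptotic normality*) $\sqrt n\,s^{-1}u^T(\hat\beta_{(1)}-\beta_{0(1)})\xrightarrow{d}N(0,1)$ *for any nonrandom nonzero $u\in\mathbb R^q$, where $s^2=\sigma^2u^TD_{11}^{-1}u$.*

*If instead $n\le(1-\epsilon)n_*$, then $P\{\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0\}\to0$, whatever the choice of $\lambda$ and $k$.*

**Remark 2.2** Sequences satisfying (2.3) exist when $\psi^{4-2\zeta}\gg q_*\log p$. They can be chosen so that $k=1$ suffices if also $\psi^{3-2\zeta}\gg q_*\sqrt{\log p}$.

For comparison with [6], let $\sigma$ be fixed, $h_1\ge Mn^\alpha$ and $q=O(n^{c_1})$, and let $p$ be any power of $n$. The two requirements then follow from $\alpha>-\frac12+\frac{c_1}{4-2\zeta}$ and $\alpha>-\frac12+\frac{c_1}{3-2\zeta}$, respectively. Neither involves the growth exponent $c_2$ of $p$, whereas [6] assumes $\alpha>-\frac12+\frac{c_2}2$ and $c_1<c_2<1$.

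## 3 Numerical examples

The numbers below are evaluations of (1.2) and (2.1), not simulations.

**Example 3.1** Let $\Sigma=I$ and $\omega_j=1$, and let the nonzero coefficients have equal modulus. Taking $\Delta=-\beta_0$ shows that (2.2) is an equality. Hence $n_*=2\kappa_\zeta q\log(p/n)$. Table 1 gives the ratio of this threshold to that of basis pursuit.

**Table 1 Values of $\kappa_\zeta$**

| $\zeta$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $\kappa_\zeta$ | 0.043 | 0.095 | 0.176 | 0.306 | 0.509 | 1 |

**Example 3.2** Let $\zeta=1/2$ and $\Sigma_{ij}=\rho^{|i-j|}$, as in the experiments of [6], and let $\omega_j=1$. We may take $\tau_1=(1-\rho)/(1+\rho)$. By (2.2), $n\ge0.51\,q\log(p/n)$ is above the threshold for $\rho=0.5$, and $n\ge0.95\,q\log(p/n)$ is above it for $\rho=0.9$. This holds for every support and all signs and sizes of the coefficients.

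**Example 3.3** In Example 3.1, keep weight 1 on $p_1$ covariates that include $J_1$, and give the others weight $\omega>1$. Then
$$n_*=2\kappa_\zeta q\max\{\log(p_1/n),\ \omega^{-1/\chi}\log(p/n)\}.$$

## 4 Conclusion

The oracle property of the adaptive bridge extends to $p\gg n$, and (2.1) is the sample size at which it appears. The results are for Gaussian designs and global minimizers. Such minimizers are NP-hard to compute in the worst case [21], and we do not claim an efficient algorithm down to $n_*$. The threshold belongs to the bridge method and is not a lower bound for all estimators.

## 5 Proofs

Put $\ell=\log(p/n)$, $m=n/\ell$ and $\Theta=(2\kappa_\zeta\ell_*/n)^\chi$. Then $\ell,m\to\infty$, $m\log\ell=o(n)$, and

$$\ell_*\asymp\ell,\qquad \Theta\asymp m^{-\chi},\qquad \Theta q_*^\chi=(n_*/n)^\chi .$$

Write $A=X/\sqrt n=G\Sigma^{1/2}$, where $G$ has i.i.d. $N(0,1/n)$ entries. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. Set

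$$N(\Delta)=\|\Delta\|^\zeta+\Theta W(\Delta_{J_2}).$$

Positive constants $c,C$ depend only on $\zeta$, $\epsilon$ and the bounds in (A₂), unless a subscript indicates more. Auxiliary parameters stay fixed as $n\to\infty$.

We repeatedly use three facts. The penalty $W$ is subadditive. For fixed $T$, there are at most $e^{(T+o(1))n}$ index sets of size at most $Tm$. A ball of fixed radius and dimension $o(n)$ has a net of any fixed mesh with $e^{o(n)}$ points.

**Lemma 5.1** *Each of the following holds w.h.p.*

(a) *Fix $T>0$ and a family of at most $e^{(T+o(1))n}$ subspaces of dimension $o(n)$. All their vectors satisfy $|\|Gv\|-\|v\||\le2\sqrt T\|v\|$ and $\|Gv\|\ge c_T\|v\|$. In particular,*
$$c_T\|v\|\le\|Av\|\le C_T\|v\|\quad\text{whenever } |\operatorname{supp}v\cap J_2|\le Tm. \tag{5.1}$$

(b) *If $\Theta W(\Delta_{J_2})\le1$, $M\ge1$ and $Z=\{j\in J_2:|\Delta_j|\le1/(M\sqrt m)\}$, then $\|\Delta_Z\|+\|A\Delta_Z\|\le CM^{\zeta-1}$. Moreover, for all $\Delta$,*
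$$N(\Delta)\le C\{\|A\Delta\|^\zeta+\Theta W(\Delta_{J_2})\}. \tag{5.2}$$

(c) *Every $y\in\mathbb R^n$ equals $Au$ for some $u$ with $\Theta W(u)\le C\|y\|^\zeta$.*

*Proof* (a) On a fixed $d$-dimensional subspace, the singular values of $G$ are within $\sqrt{d/n}+x$ of 1, except with probability $2e^{-nx^2/2}$ [22]. Take $x=\sqrt{3T}$ and a union bound. For the lower bound, apply $P\{\|Gv\|\le x\|v\|\}\le(\sqrt e\,x)^n$ on nets with a small fixed $x$, and extend using the upper bound.

(b) Split a vector $v$ into blocks of $\lceil m\rceil$ entries in decreasing order of modulus. Then (5.1) gives
$$\|v\|+\|Av\|\le C(\sqrt m\|v\|_\infty+\|v\|_1/\sqrt m).$$
Since $\|\Delta_Z\|_1\le C(M\sqrt m)^{\zeta-1}m^\chi=CM^{\zeta-1}\sqrt m$, the first claim follows.

If $\Delta_{J_2}=0$, then (5.2) follows from (5.1). Otherwise scale so that $\Theta W(\Delta_{J_2})=1$ and take $M=1$. At most $Cm$ indices of $J_2$ lie outside $Z$. Applying (5.1) to $\Delta-\Delta_Z$ gives $\|\Delta\|\le C\|A\Delta\|+C$, as required.

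(c) Let $f(y)=\max_{|J|=\lceil m\rceil}\|(A^Ty)_J\|$. By (5.1), $f$ is $C$-Lipschitz. For a fixed unit vector $y$, write $\sqrt nA^Ty$ in law as $\sqrt{\tau_1}z+z'$, with $z$ standard normal and independent of $z'$. Given $z'$, the coordinates independently exceed $\sqrt{\tau_1\ell}$ in modulus with probability at least $e^{-2\ell/3}$. Chernoff's bound gives
$$P\{f(y)<\sqrt{\tau_1}\}\le\exp(-ne^{\ell/3}/8).$$
A net of the sphere now shows that w.h.p. $f(y)\ge c\|y\|$ for all $y$.

For a maximizing $J$, let $u$ be a small constant multiple of $(A^Ty)_J$. Then $\|y-Au\|\le(1-c)\|y\|$ and $W(u)\le Cm^\chi\|y\|^\zeta$. Iterate on the residual and sum the geometric series. □

The next lemma gives the exact constant in part (c) for a single vector.

**Lemma 5.2** *For nonrandom $\Delta$ and fixed $\eta>0$, w.h.p. there is $u$ with $Au=A\Delta$ and $\Theta W(u)\le(1+\eta)\|\Delta\|_\Sigma^\zeta$.*

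*Proof* We may assume that $v=\Sigma^{1/2}\Delta$ is a unit vector. Let $k$ attain the maximum defining $\ell_*$, and put $\rho=2\log(k/n)/n$. Then $\rho\asymp1/m$ and $\Theta=(\kappa_\zeta\rho)^\chi/\omega_{(k)}$.

We first pass to independent columns. The paving theorem [23] states that for each $\gamma>0$ there is an integer $r_\gamma$ with the following property. The index set of any symmetric matrix $H$ with zero diagonal splits into $r_\gamma$ parts whose principal submatrices have norm at most $\gamma\|H\|$.

Hence, for small $\gamma$, the $k$ indices of smallest weight contain a set $B$ with $|B|\ge c_\gamma k$ and $\|\Sigma_{BB}-I\|\le\gamma$. Let $S$ consist of the columns of $\Sigma^{1/2}$ indexed by $B$. Since $\|S^Tv\|^2\le2$, we can keep a fixed fraction of $B$ and arrange that $\|S^Tv\|\le\gamma$. Set
$$S'=(I-vv^T)S,\qquad O=S'(S'^TS')^{-1/2}.$$
The columns of $O$ are orthonormal and orthogonal to $v$, and $\|O-S\|\le3\gamma$. Thus the columns $g_j$ of $GO$ are i.i.d. $N(0,I/n)$ and independent of $Gv$.

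Put $\theta=(2-2\zeta)/(2-\zeta)$, fix a small $\delta>0$, and split $B$ into $K$ nearly equal groups. Start from the residual $r=Gv$. At step $i$, take the first $\lfloor\delta/\rho\rfloor$ columns in group $i$ that satisfy
$$\sqrt\rho-n^{-1/2}\le g_j^Tr/\|r\|\le\sqrt\rho .$$
Each column qualifies with probability at least $n/(k\sqrt{2\pi})$. Since $1/\rho=o(n)$, enough columns exist w.h.p. Subtract each chosen column from $r$ with coefficient $\theta\sqrt\rho\,\|r\|$.

The components of these columns orthogonal to $r$ are independent of the selection. The step therefore multiplies $\|r\|$ by $\varrho+o_P(1)$, where $\varrho^2=(1-\theta\delta)^2+\theta^2\delta$. By (1.2),
$$1-\varrho^\zeta=\tfrac\zeta2\theta(2-\theta)\delta\,(1+O(\delta))=\kappa_\zeta^\chi\theta^\zeta\delta\,(1+O(\delta)).$$
The step adds at most $\kappa_\zeta^\chi\theta^\zeta\delta\|r\|^\zeta$ to $\Theta W$. Summing over the steps, the resulting coefficient vector $u$ satisfies
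$$\Theta W(u)\le1+O(\delta)+o_P(1),\qquad \|Gv-GOu\|=\varrho^K+o_P(1).$$

W.h.p. $u$ has at most $C_Km$ nonzero entries and norm at most $C_K$. Lemma 5.1(a), applied to the images of coordinate subspaces under $O-S$, gives $\|G(O-S)u\|\le C_K\gamma$. Choose $\delta$ small, then $K$ large, then $\gamma$ small. Finally, represent the remainder $A\Delta-Au$ by Lemma 5.1(c). □

The next three lemmas show that this cost cannot be improved.

**Lemma 5.3** *Let $n\ge2$, $g\sim N(0,I_n/n)$ and $\nu=2/\zeta-1$. There are numbers $\Lambda_n\to\Lambda>0$ such that, for all $r\in\mathbb R^n$, $b\ge0$ and $\alpha>0$,*
$$E\exp\{n\alpha(\|r\|^\zeta-\|r+bg\|^\zeta)\}\le\exp\{n\Lambda_n\alpha^{\nu+1}b^2\}. \tag{5.3}$$
*For $H,b>0$,*
$$\min_{\alpha>0}\{H/\alpha+\Lambda\alpha^\nu b^2\}=(2\kappa_\zeta H)^\chi b^\zeta, \tag{5.4}$$
*and the minimum is attained at $\alpha=\{H/(\nu\Lambda b^2)\}^{\zeta/2}$.*

*Proof* Define
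$$\Lambda_n=\frac12\sup_{x>0}\Bigl\{\zeta^2x^{2\zeta-2}-\zeta\,\frac{n-2+\zeta}{n}\,x^{\zeta-2}\Bigr\}.$$
Let $f(y)=\exp(-n\alpha\|y\|^\zeta)$. Differentiation, followed by the substitution $x=\alpha^{1/\zeta}\|y\|$, gives
$$\frac1{2n}\nabla^2 f\le n\Lambda_n\alpha^{2/\zeta}f\quad\text{on }\mathbb R^n\setminus\{0\},$$
where $\nabla^2$ is the Laplacian.

Let $B_s$ be standard Brownian motion in $\mathbb R^n$. For $r\ne0$, the process $r+B_s/\sqrt n$ avoids the origin. By Itô's formula, $\exp(-n\Lambda_n\alpha^{2/\zeta}s)f(r+B_s/\sqrt n)$ is a bounded local supermartingale, hence a supermartingale. Taking $s=b^2$ proves (5.3). The case $r=0$ is trivial.

With $\theta=(2-2\zeta)/(2-\zeta)$, the supremum is attained at $x^\zeta=(n-2+\zeta)/(n\zeta\theta)$. It follows that $\Lambda_n\to\Lambda$, where $\nu\Lambda=\frac{\zeta}{2\theta}(\zeta\theta)^\nu$. The minimum in (5.4) is then
$$\frac2{2-\zeta}(\nu\Lambda)^{\zeta/2}H^\chi b^\zeta=\frac\zeta{2-\zeta}\theta^{1-\zeta}(2H)^\chi b^\zeta .\qquad □$$

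The following deterministic lemma handles the correlations. It splits a vector into a part whose support has few possibilities and a part made of nearly orthogonal clusters. For $\delta>0$, join distinct indices $i,j$ when $|\Sigma_{ij}|>\delta$. This graph has degree at most $\tau_2^2/\delta^2$. The *clusters* of an index set are the connected components of the subgraph it induces.

We shall use the following count. Given a set of roots, there are at most $e^{O(m)}$ sets of size $O(m)$ that contain the roots and have a root in every cluster. Indeed, such a set is determined by exploring from the roots and recording which neighbors of each visited index belong to it.

**Lemma 5.4** *Fix $M\ge4$. There are $\delta>0$ and, for large $n$, a family $\mathcal F$ of at most $e^{3n/M^2}$ supersets of $J_1$, each of size at most $q+M^2m$, with the following property. Let $\|\Delta\|\le1$ and define $Z$ as in Lemma 5.1(b). Then $Z^c$ is a disjoint union $F\cup B$ with $F\in\mathcal F$ and $|B|\le M^2m$, such that*

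(a) *every cluster $I$ of $B$ satisfies $M^{-1}\le\sqrt m\|\Delta_I\|\le M$;*

(b) $|\Delta_B^T\Sigma\Delta_F|\le CM^{-2}$;

(c) *every union $U$ of clusters of $B$ satisfies $\|\Delta_U\|_\Sigma^2\le\sum_{I\subset U}\|\Delta_I\|_\Sigma^2+CM^{-2}$, the sum being over its clusters.*

*Proof* In this proof set
$$\eta=M^{-6},\qquad \pi=M^{-13},\qquad \gamma=\pi\eta M^{-4},\qquad \delta^2=\pi\gamma\eta/(4M^6).$$
The set $J_2\setminus Z$ has at most $M^2m$ elements. Initially, let $F$ consist of $J_1$ and those clusters of $J_2\setminus Z$ with $\|\Delta_I\|>M/\sqrt m$. There are at most $m/M^2$ such clusters, so this set has at most $e^{(M^{-2}+o(1))n}$ possible values. Let $B$ consist of the other clusters. They satisfy (a) and have at most $M^4$ elements each.

For each index set, fix an $\eta$-net of the vectors of norm at most $1/\pi$ supported on it. A *test set* is a set of one of the forms
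$$T_R=\Bigl\{j:\sum_{i\in R}\Sigma_{ij}^2\ge\pi\gamma/2\Bigr\},\qquad T_w=\{j:|(\Sigma w)_j|\ge\eta/\sqrt m\}.$$
Here $|R|\le M^{-10}m$, and $w$ belongs to the net of such a set $R$ or of the current $F$. Every test set has at most $C_Mm$ elements. Given $F$, there are at most $e^{(M^{-10}+o(1))n}$ test sets.

Whenever a test set meets $B$ in more than $\eta m$ indices, move all clusters that it meets from $B$ to $F$. This stops after at most $M^8$ rounds. Given the test set, the moved set has $e^{O(m)}$ possible values. Hence the family $\mathcal F$ of possible final sets has at most $e^{(2M^{-2}+o(1))n}$ members. At termination, every test set meets $B$ in at most $\eta m$ indices.

Note that $\|\Delta_B\|_\infty\le M/\sqrt m$ and $\|\Delta_B\|_1\le M\sqrt m$. Take a net point $w$ within $\eta$ of $\Delta_F$, and split $B$ according to membership in $T_w$. This gives
$$|\Delta_B^T\Sigma\Delta_F|\le\tau_2M\sqrt\eta+\tau_2\eta+M\eta,$$
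which proves (b).

For (c), let $\Gamma$ be $\Sigma_{BB}$ with the diagonal blocks of the clusters replaced by zero. Then $\|\Gamma\|\le\tau_2$ and $|\Gamma_{ij}|\le\delta$. We must bound $x^T\Gamma x$ for $x=\Delta_U$.

Let $H=\{j\in B:\sum_i\Gamma_{ij}^2\ge\gamma\}$. Form $R$ by keeping each cluster of $B$ independently with probability $\pi$, and put $\hat x=x_R/\pi$. For $j\in H$, Chebyshev's inequality gives
$$P\{j\notin T_R\}\le4M^4\delta^2/(\pi\gamma)=\eta/M^2 .$$
For $j\in B\setminus H$, the variable $(\Gamma\hat x)_j$ has mean $(\Gamma x)_j$ and variance at most $\gamma M^2/(\pi m)$, by (a). Three applications of Markov's inequality show that some realization satisfies
$$|R|\le4\pi M^2m\le M^{-10}m,\qquad |H\setminus T_R|\le4\eta m,\qquad \|(\Gamma(\hat x-x))_{B\setminus H}\|^2\le4\eta .$$

Let $w$ be a net point within $\eta$ of $\hat x$, and put $S=B\cap(H\cup R\cup T_w)$. Then $|S|\le7\eta m$. On $B\setminus R$ we have $\Gamma\hat x=\Sigma\hat x$. Therefore
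$$x^T\Gamma x=x_S^T\Gamma x+x_{B\setminus S}^T\Gamma(x-\hat x)+x_{B\setminus S}^T\Sigma(\hat x-w)+x_{B\setminus S}^T\Sigma w .$$
The four terms are at most $\tau_2M\sqrt{7\eta}$, $2\sqrt\eta$, $\tau_2\eta$ and $M\eta$. Their sum is at most $CM^{-2}$. □

**Lemma 5.5** *Fix $\eta>0$. W.h.p., for every $\Delta\in\mathbb R^p$ there is $F\supset J_1$ such that*
$$\|\Delta_F\|_\Sigma^\zeta\le\|A\Delta\|^\zeta+\Theta W(\Delta_{F^c})+\eta N(\Delta).$$

*Proof* By homogeneity, assume $N(\Delta)=1$. Take $F,B,Z$ from Lemma 5.4, with $M$ large.

*Step 1: counting clusters.* Put $L_j=\ell_*\omega_j^{1/\chi}$. The definition of $\ell_*$ gives
$$\sum_je^{-L_j}\le\sum_{k\le p}\min(1,n/k)\le n(1+\ell).$$
For a cluster $I$, put $L_I=\min_{j\in I}L_j$. For a set $U$, let $L(U)$ be the sum of $L_I$ over its clusters. Rooting each cluster at a minimizing index, we obtain
$$\sum_{|U|\le M^2m}e^{-L(U)}\le e^{O(m)}\sum_{i\le M^2m}\frac{\{n(1+\ell)\}^i}{i!}\le e^{O(m\log\ell)}=e^{o(n)}. \tag{5.5}$$

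*Step 2: assigning levels.* For a cluster $I$ of $B$, put $b_I=\|\Delta_I\|_\Sigma$. Since $\Sigma$ has unit diagonal, $b_I^\zeta\le\sum_{j\in I}|\Delta_j|^\zeta$. Thus the minimum in (5.4), with $H=L_I/n$ and $b=b_I$, is at most $\Theta W(\Delta_I)$. By Lemma 5.4(a), the minimizer lies in $[cM^{-\zeta},CM^\zeta]$.

Choose a sufficiently fine fixed grid $\alpha_1<\dots<\alpha_K$ in this interval. For large $n$, each cluster can then be assigned a level $k$ with
$$\frac{L_I}{n\alpha_k}+\Lambda_n\alpha_k^\nu b_I^2\le(1+M^{-1})\,\Theta W(\Delta_I). \tag{5.6}$$
Let $U_k$ be the union of the clusters at level $k$.

*Step 3: a union bound at each level.* For $0\le k\le K$, let $E_k$ be the span of the columns of $\Sigma^{1/2}$ indexed by $F\cup U_1\cup\dots\cup U_k$. Let $v_k$ be the projection of $v=\Sigma^{1/2}\Delta_{F\cup B}$ on $E_k$, so that $v_K=v$. Define
$$\xi_k=\alpha_k(\|Gv_{k-1}\|^\zeta-\|Gv_k\|^\zeta)-\Lambda_n\alpha_k^{\nu+1}\|v_k-v_{k-1}\|^2 .$$

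Fix $F,U_1,\dots,U_k$ and a vector $v_k\in E_k$. These determine $v_0,\dots,v_{k-1}$. The vectors $v_0,v_1-v_0,\dots,v_k-v_{k-1}$ are orthogonal, so their images under $G$ are independent. By (5.3), $E\exp\{n(\xi_1+\dots+\xi_k)\}\le1$. Hence
$$P\Bigl\{\sum_{i\le k}\xi_i>\frac1n\sum_{i\le k}L(U_i)+\frac4{M^2}\Bigr\}\le e^{-4n/M^2}\prod_{i\le k}e^{-L(U_i)} .$$
Sum this over $F\in\mathcal F$, over $U_1,\dots,U_k$, and over a net of the ball of radius $\sqrt{\tau_2}$ in $E_k$. By (5.5), the sum tends to zero.

By (5.1), each $\xi_i$ is uniformly continuous in $v_k$, with a modulus independent of $n$ and of the index sets. Taking a fine enough fixed mesh, we conclude that w.h.p., for all $\Delta$ with $N(\Delta)=1$ and all $k\le K$,
$$\sum_{i\le k}\xi_i\le\frac1n\sum_{i\le k}L(U_i)+\frac5{M^2}. \tag{5.7}$$

*Step 4: summation.* Since $v_{k-1}$ is the point of $E_{k-1}$ closest to $v$, Lemma 5.4(c) gives
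$$\sum_{i\ge k}\|v_i-v_{i-1}\|^2=\|v-v_{k-1}\|^2\le\|\Delta_{U_k\cup\dots\cup U_K}\|_\Sigma^2\le\sum_{i\ge k}\sum_{I\subset U_i}b_I^2+\frac C{M^2}. \tag{5.8}$$
Apply summation by parts to (5.7) with the decreasing weights $1/\alpha_k$, and to (5.8) with the increasing weights $\alpha_k^\nu$. Together with (5.6), this yields
$$\begin{aligned}\|Gv_0\|^\zeta-\|Gv\|^\zeta&=\sum_k\frac{\xi_k}{\alpha_k}+\Lambda_n\sum_k\alpha_k^\nu\|v_k-v_{k-1}\|^2\\&\le(1+M^{-1})\Theta W(\Delta_B)+CM^{-2}(\alpha_1^{-1}+\alpha_K^\nu)\\&\le\Theta W(\Delta_B)+CM^{-\zeta}.\end{aligned}$$

By Lemma 5.4(b),
$$\|v_0\|\,\|\Delta_F\|_\Sigma\ge v^T\Sigma^{1/2}\Delta_F\ge\|\Delta_F\|_\Sigma^2-CM^{-2},$$
so $\|v_0\|\ge\|\Delta_F\|_\Sigma-C/M$. Lemma 5.1(a), applied to the spaces $E_0$ with $F\in\mathcal F$, gives $\|Gv_0\|\ge\|v_0\|-C/M$. Lemma 5.1(b) gives $\|Gv\|\le\|A\Delta\|+CM^{\zeta-1}$. Combining these bounds and taking $M$ large proves the lemma. □

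*Proof of Theorem 2.1* We begin with some facts that are also needed for Theorem 2.2.

The joint law of $(X^TX,X^T\varepsilon)$ is unchanged if $\varepsilon$ is replaced by $\|\varepsilon\|z/\|z\|$, where $z\sim N(0,I_n)$ is independent. Here $\|\varepsilon\|/(\sigma\|z\|)\to1$ in probability. Put $e=\varepsilon/\sqrt n$ and $g=X^T(Y-X\hat\beta^o)/n$, so that $g_{J_1}=0$. Conditioning on $X$ and using (5.1), we find that w.h.p.
$$\|e\|\le2\sigma,\qquad \|\hat\beta^o-\beta_0\|\le C\sigma,\qquad \|g\|_\infty+\|\hat\beta^o-\beta_0\|_\infty\le Ct_0. \tag{5.9}$$
The same representation shows that $\hat\beta^o$ has the normal limit stated in Theorem 2.2(2).

In (2.1), take $\Delta=-(\beta_0)_S$ with $S=\{j:2^ih_1\le|\beta_{0j}|<2^{i+1}h_1\}$. This shows that $|S|\le Cq_*$. Hence $q_*\ge c$ and $\sum_{j\in J_1}|\beta_{0j}|^{2\zeta-2}\le Cq_*h_1^{2\zeta-2}$. We also have $\bigl||x+d|^\zeta-|x|^\zeta\bigr|\le|x|^{\zeta-1}|d|$ for $x\neq0$. Therefore, for $\beta=\beta_0$ and w.h.p. for $\beta=\hat\beta^o$,
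$$\sum_{j\in J_1}\bigl||\beta_j+\Delta_j|^\zeta-|\beta_j|^\zeta\bigr|\le C\sqrt{q_*}\,h_1^{\zeta-1}\|\Delta\|\quad\text{for all }\Delta. \tag{5.10}$$

Finally, the columns of $A$ have bounded norm by (5.1). For arbitrary weights $\omega_j$, the second order condition at a nonzero coordinate of a minimizer $\beta$ of (1.1) thus gives
$$|\beta_j|^{2-\zeta}\ge c\lambda\omega_j/n. \tag{5.11}$$

(1) Here $\Theta q_*^\chi\le1-c$. Given $\Delta$, take $F$ from Lemma 5.5 and put $V=\Theta\{W(\beta_0+\Delta)-W(\beta_0)\}$. The definition of $q_*$, applied to $\Delta_F$ and to $\Delta_{J_1}$, gives
$$\Theta W(\Delta_{F^c})\le V+(1-c)\|\Delta_F\|_\Sigma^\zeta,\qquad \Theta W(\Delta_{J_2})\le V+C\|\Delta_F\|_\Sigma^\zeta .$$
The first inequality and Lemma 5.5 give $c\|\Delta_F\|_\Sigma^\zeta\le V+\|A\Delta\|^\zeta+\eta N(\Delta)$. Insert this in the second inequality, use (5.2), and take $\eta$ small. We obtain, w.h.p.,
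$$\Theta\{W(\beta_0+\Delta)-W(\beta_0)\}+\|A\Delta\|^\zeta\ge cN(\Delta)\quad\text{for all }\Delta. \tag{5.12}$$

Let $t\ge t_0$ and $R=\sqrt m\,t$, so that $R\ge\sigma$ and $t^{2-\zeta}/\Theta\asymp R^{2-\zeta}$. For $\Delta=\tilde\beta-\beta_0$, the inequality $Q(\tilde\beta)\le Q(\beta_0)$ and (5.12) give
$$\tfrac12\|A\Delta\|^2+cR^{2-\zeta}N(\Delta)\le CR^2+CR^{2-\zeta}\|A\Delta\|^\zeta .$$
Hence $\|A\Delta\|\le CR$ and $N(\Delta)\le CR^\zeta$. In particular $W(\tilde\beta_{J_2})\le Cmt^\zeta$. By (5.11), every nonzero entry of $\tilde\beta$ has modulus at least $ct$. Thus
$$|\operatorname{supp}\tilde\beta\cap J_2|\le Cm. \tag{5.13}$$

Now put $d=\tilde\beta-\hat\beta^o$. From $Q(\tilde\beta)\le Q(\hat\beta^o)$, (5.1), (5.10) and (5.13),
$$c\|d\|^2\le\|Ad\|^2\le2g^Td_{J_2}+Ct^{2-\zeta}\sqrt{q_*}\,h_1^{\zeta-1}\|d\|.$$
Moreover, $|g^Td_{J_2}|\le Ct_0\|d_{J_2}\|_1\le C(t_0/t)\|d\|^2$. When $t/t_0$ exceeds a large constant, this term is absorbed on the left. Part (1) follows.

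(2) Here $\Theta^{-1}\le(1-c)q_*^\chi$, so $q_*\ge cm$. For a small fixed $\eta$, choose a nonrandom $\Delta^*\ne0$ with
$$W(\beta_0)-W(\beta_0+\Delta^*)\ge(1-\eta)q_*^\chi\|\Delta^*\|_\Sigma^\zeta .$$
Comparison with (5.10) gives $\|\Delta^*\|_\Sigma\ge c\sqrt{q_*}\,h_1$. Also $\sqrt{q_*}\,h_1\ge c\psi\sigma\gg\sigma$.

Lemma 5.2 provides $u$ with $Au=A\Delta^*$, and Lemma 5.1(c) provides $u'$ with $Au'=e$. The vector $\beta'=\beta_0+\Delta^*-u+u'$ satisfies $X\beta'=Y$. Hence $W(\tilde\beta)\le W(\beta')$ for every $t>0$. For $\eta$ small enough,
$$\begin{aligned}W(\beta_0)-W(\tilde\beta)&\ge W(\beta_0)-W(\beta')\\&\ge\Bigl\{(1-\eta)q_*^\chi-\frac{1+\eta}\Theta\Bigr\}\|\Delta^*\|_\Sigma^\zeta-\frac{C\sigma^\zeta}\Theta\ \ge\ cq_*h_1^\zeta .\end{aligned}\tag{5.14}$$
By (5.10), $\|\tilde\beta-\beta_0\|\ge c\sqrt{q_*}\,h_1$. The first claim now follows from (5.9).

Next let $t\ge t_0$, $\Delta=\tilde\beta-\beta_0$ and $r=e-A\Delta$. By Lemma 5.1(c), the residual $r$ can be removed at an added cost of at most $Cm^\chi\|r\|^\zeta$ in $W$. Optimality therefore gives $\|r\|\le C\sqrt m\,t$, and so $\|A\Delta\|\le C\sqrt m\,t$.

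Suppose that $\operatorname{supp}\tilde\beta\supset J_1$, and put $x_j=\Delta_j/\tilde\beta_j$ on this support. The function $y\mapsto Q(\tilde\beta+y\Delta)$ is smooth near its minimizer $y=0$. Thus
$$t^{2-\zeta}\zeta\sum_j\omega_j|\tilde\beta_j|^\zeta x_j=2r^TA\Delta,\qquad t^{2-\zeta}\zeta(1-\zeta)\sum_j\omega_j|\tilde\beta_j|^\zeta x_j^2\le2\|A\Delta\|^2 .$$
We have $\beta_{0j}=\tilde\beta_j(1-x_j)$, and $|1-x|^\zeta\le1-\zeta x+2x^2$ for all real $x$. It follows that $W(\beta_0)-W(\tilde\beta)\le Cmt^\zeta$. Since $q_*\ge cm$, this contradicts (5.14) when $t/h_1$ is below a small constant. □

*Proof of Corollary 2.1* Inequality (5.12) uses only (A₂) and (A₃). Applied to $\Delta\ne0$ with $A\Delta=0$, it proves the first claim. Below the threshold, the vector $\beta_0+\Delta^*-u$ constructed above is feasible and has a strictly smaller penalty than $\beta_0$. □

*Proof of Theorem 2.2* The initial estimator has $t^{2-\zeta}=a_nt_0^{2-\zeta}$, and (2.3) gives $t_0\ll t\ll h_1$. If $n\le(1-\epsilon)n_*$, Theorem 2.1(2) shows that w.h.p. it sets a true coefficient to zero. That coefficient stays zero at every later step, which proves the last assertion.

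Let $n\ge(1+\epsilon)n_*$. Put
$$\delta_i=\|\hat\beta^{[i]}-\hat\beta^o\|,\qquad B_n=b_nt_0^{3-\zeta}\sqrt{q_*}\,h_1^{\zeta-2}.$$
By Theorem 2.1(1) and (2.3), w.h.p.
$$\delta_0\le Ct_0a_n\sqrt{q_*}\,\psi^{\zeta-1}=o(h_1),\qquad B_n=o(\sigma/\sqrt n).$$
The supports decrease with $i$, so (5.13) holds at every step. The following argument is deterministic on the events already constructed.

Suppose $\delta_{i-1}\le h_1/4$. Then the weights on $J_1$ at step $i$ are at most $2/h_1$. Put $d=\hat\beta^{[i]}-\hat\beta^o$. Comparing $\hat\beta^{[i]}$ with $\hat\beta^o$, and using (5.1), (5.9) and (5.10), we get
$$c\|d\|^2\le Ct_0\|d_{J_2}\|_1+CB_n\|d\|. \tag{5.15}$$
For $j\in J_2$ with $d_j\ne0$, inequality (5.11) reads
$$|d_j|^{2-\zeta}\,|\hat\beta_j^{[i-1]}|\ge cb_nt_0^{3-\zeta}. \tag{5.16}$$

Fix a large $T$. Treating the cases $|d_j|\ge Tt_0$ and $|d_j|<Tt_0$ separately, we obtain
$$t_0\le|d_j|/T+C_T|\hat\beta^{[i-1]}_j|/b_n .$$
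Hence $t_0\|d_{J_2}\|_1\le\|d\|^2/T+C_T\delta_{i-1}\|d\|/b_n$, and (5.15) yields
$$\delta_i\le C\delta_{i-1}/b_n+CB_n .$$
By induction, $\delta_i\le(C/b_n)^i\delta_0+2CB_n\le h_1/4$ for all $i$.

Either condition on $k$ now gives $\delta_{k-1}/b_n=o(t_0)$. Under the first condition, $\delta_0/b_n=o(t_0)$. Under the second, $\delta_0/b_n\le Ct_0\sqrt n$ because $q_*\le Cq$, while $(C/b_n)^{k-1}=O(1/n)$.

It follows that $\delta_k=o(t_0)$. So (5.16) cannot hold at step $k$, and $\hat\beta_{J_2}=0$. Returning to (5.15), we obtain
$$\|\hat\beta-\hat\beta^o\|\le CB_n=o(\sigma/\sqrt n).$$
With (5.9) and (A₄), this proves selection consistency. Since $s\ge c\sigma\|u\|$ w.h.p. by (5.1), the normal limit of $\hat\beta^o$ carries over to $\hat\beta$. □
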